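# Centering the Gradients: Sharp Convergence Rates of Adaptive Momentum Methods for Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial example maximizes a loss over a small constraint set, usually at a boundary point where the gradient is nonzero. The AdaGrad-type bound $O(\sum_i\|g_{1:T,i}\|/T)$ stated by Tao et al. for AdaMI-FGM then gives only $O(T^{-1/2})$, however smooth the loss is. We prove that the gradients in this bound can be replaced by their deviations from the gradient at the solution, at the cost of one term that measures the curvature of the constraint set. Consequently, for concave losses with $\nu$-Hölder gradients, the unmodified algorithm converges at rate $\Theta(T^{-(1+\nu)/2})$ on every $l_p$ ball with $1<p\le\infty$, for every step-size parameter and every momentum in $[0,1)$. On the $l_1$ ball in dimension at least two, and on every polytope other than an axis-parallel box, the rate is $\Theta(T^{-1/2})$. For an arbitrary convex body we determine the rate up to one logarithmic factor.

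## 1. Introduction

Small perturbations of an image can change the prediction of a deep network [2]. The standard attacks FGSM [3], I-FGSM [4] and MI-FGSM [5] look for such perturbations by increasing the loss inside a norm ball. Tao et al. [1] interpreted the sign operation in these attacks as a coordinate-wise step-size and replaced it with that of AdaGrad [6]. Adding heavy-ball momentum gives their algorithm AdaMI-FGM. For concave losses, their main theorem bounds the error of the averaged iterate by $O(\sum_i\|g_{1:T,i}\|/T)$, where $g_{1:T,i}$ lists the $i$-th entries of the first $T$ gradients.

This bound improves on $T^{-1/2}$ only when the gradients become small or sparse. An attack, however, normally spends its whole perturbation budget, and its gradients tend to a nonzero limit. The same difficulty is well known for AdaGrad. Its adaptation to smoothness has been proved when the gradient vanishes at the solution [10, 11]. For constrained problems, the usual remedy is to accumulate a different quantity [12, 13, 15, 16]. Bojović, Salzo and Pontil [14] recently proved that the original rule does fail to adapt on composite problems.

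Three questions follow. *Does AdaMI-FGM pay for the size of its gradients, or only for their fluctuation? Can it exploit smoothness when the solution is on the boundary? If so, on which constraint sets?* Our contributions are the following.

- We prove a centered bound, in which $g_t$ is replaced by $g_t-\nabla J(x^*)$. It holds on every compact convex set, for both learning rate schedules of [1], and for stochastic gradients (Theorem A.3).
- We deduce the rate $O(T^{-(1+\nu)/2})$ on $l_p$ balls with $1<p\le\infty$, also after intersection with the pixel range. For Lipschitz gradients this improves $T^{-1/2}$ to $T^{-1}$ (Theorem A.5). To our knowledge, this is new even for AdaGrad without momentum on a box.
- We prove lower bounds that match up to constants on these sets and on all polytopes, and up to a factor $\log T$ on every convex body (Theorem A.8).

## 2. Related work

This section fixes the problem and the algorithm, and then reviews the closest guarantees.

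### 2.1. Optimization problems

Let $Q\subset\mathbb R^d$ be compact and convex, with $l_\infty$-diameter $D>0$. We study
$$\max_{x\in Q}J(x)\tag{1}$$
for a concave loss $J$, and write $x^*$ for a solution. In an attack, $Q$ is the $l_p$ ball of radius $\epsilon$ around the clean image, possibly intersected with the box of valid pixel values.

Boxes are always axis-parallel, and $\|\cdot\|$ is the Euclidean norm. For a positive semidefinite matrix $V$ and a vector $n$, we write
$$\|u\|_V^2=u^\top Vu,\qquad \langle u,u'\rangle_{|n|}=\sum_i|n_i|u_iu_i',\qquad \|u\|_{|n|}^2=\langle u,u\rangle_{|n|}.$$

### 2.2. Gradient-based attack methods

Fix $\alpha,\delta>0$, $0\le\mu<1$ and $0<\gamma\le1$. Let $x_0=x_1\in Q$ and $v_0=0$, and let $g_t$ be the gradient of $J$ at $x_t$ or an unbiased estimate of it. AdaMI-FGM is
$$\begin{aligned}
v_{t,i}&=(1-\gamma/t)\,v_{t-1,i}+(\gamma/t)\,g_{t,i}^2,\qquad \hat V_t=\operatorname{diag}\big(\sqrt{v_{t,i}}+\delta/\sqrt t\big),\\
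x_{t+1}&=P_Q^{\hat V_t}\big[x_t+\alpha_t\hat V_t^{-1}g_t+\mu(x_t-x_{t-1})\big].
\end{aligned}\tag{2}$$
As in [6], $P_Q^{\hat V_t}$ is the projection in the norm $\|\cdot\|_{\hat V_t}$. On a box it is ordinary clipping, so for $p=\infty$ this is the iteration of [1]. The weights $1-\gamma/t$ come from [7], and $\gamma=1$ gives the AdaGrad rule.

Write $\alpha_t=\alpha w_t/\sqrt t$. Two schedules appear in [1]:

- the *decaying* schedule $w_t=1$, used in their Algorithm 2;
- the *constant* schedule $w_t=\sqrt{t/T}$, that is, $\alpha_t=\alpha/\sqrt T$, used in their Theorem A.4.

We set
$$\Delta_t=J(x^*)-J(x_t),\qquad \bar x_T=\frac{\sum_{t=1}^Tw_tx_t}{\sum_{t=1}^Tw_t}.$$
For the decaying schedule, $\bar x_T$ is the uniform average. For the constant schedule, [1] states its bound for the uniform average, but that statement fails (Proposition A.9). The weights $w_t$ repair it.

Later and related attack analyses also give rates of order $T^{-1/2}$, for example for MI-FGSM with decreasing coordinate-wise step-sizes [9] and for the last iterate of adaptive heavy-ball methods with increasing momentum [8].

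### 2.3. Adaptive gradient-based methods

For AdaGrad with a scalar step-size, Levy et al. [10] prove $O(1/T)$ on smooth problems whose unconstrained optimum is feasible. Orabona [11] proves $O(T^{-(1+\nu)/2})$ without constraints. We use their self-bounding argument in Theorem A.5.

With active constraints, such rates are known for methods that accumulate gradient mappings [12, 16] or gradient differences [13, 15]. The counterexample for the original rule in [14] uses an affine regularizer, so it does not decide what happens under constraints.

Two further ideas are related to our analysis. Hazan and Kale [17] bound the regret of a different algorithm by the deviations of the losses from their mean. Curvature of the feasible set is known to speed up other online methods [18, 19]. The notion of curvature below is coordinate-wise, and it includes boxes although their faces are flat.

## 3. A centered analysis of AdaMI-FGM

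We first identify the property of $Q$ that matters, and then describe the bounds. Formal statements and proofs are in the Appendix.

### 3.1. Analyzing the constraint set

Suppose $\gamma=1$ and the gradients are close to $m=\nabla J(x^*)$. The $i$-th accumulator then grows like $|m_i|\sqrt t$. In the AdaGrad analysis, this growth costs about $\|x_t-x^*\|^2_{|m|}/\sqrt t$ at step $t$. On the other hand, concavity gives $\Delta_t\ge\langle m,x^*-x_t\rangle$. The cost can be absorbed into the error whenever the second quantity dominates the first.

Let $\mathcal N(y)=\{n:\langle n,y-x\rangle\ge0\text{ for all }x\in Q\}$ be the normal cone at $y\in Q$. For $s\ge0$ define
$$\omega(s)=\max\Big\{s\|x-y\|_{|n|}^2-\langle n,y-x\rangle:\ x,y\in Q,\ n\in\mathcal N(y),\ \|n\|_1=1\Big\}.\tag{3}$$
The maximum exists by compactness. The function $\omega$ is nondecreasing, and $0\le\omega(s)\le sD^2$.

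We call $Q$ *$\rho$-curved* if $\omega(1/\rho)=0$, that is, if
$$\|x-y\|^2_{|n|}\le\rho\,\langle n,y-x\rangle\qquad\text{for all }x,y\in Q,\ n\in\mathcal N(y).\tag{4}$$
Lemma A.4 shows that the attack sets with $1<p\le\infty$ satisfy (4) with $\rho=2\epsilon/\min\{1,p-1\}$, in every dimension.

The geometry enters our bounds through
$$\Omega_T=\sum_{t=1}^Tw_t\,\omega\Big(\frac{\lambda}{w_t\sqrt t}\Big),\qquad \lambda=\frac{16}{(1-\mu)\alpha\sqrt\gamma}.\tag{5}$$
The $t$-th term is at most $\lambda D^2/\sqrt t$. On a $\rho$-curved set it vanishes once $w_t\sqrt t\ge\lambda\rho$. On such a set we therefore have
$$\Omega_T\le2\lambda^2\rho D^2\ \ \text{(decaying)},\qquad \Omega_T\le2\lambda D^2\sqrt{\lambda\rho}\;T^{1/4}\ \ \text{(constant)}.\tag{6}$$

### 3.2. The centered bound and its consequences

For $\gamma=1$ and exact gradients, Theorem A.3 gives
$$J(x^*)-J(\bar x_T)\le O\!\left(\min_{m\in\{0,\nabla J(x^*)\}}\frac{\sum_{i=1}^d\|g_{1:T,i}-m_i\mathbf 1\|+\|m\|_1\Omega_T+1}{T}\right).\tag{7}$$
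The choice $m=0$ gives the form of bound in [1]. The choice $m=\nabla J(x^*)$ removes the persistent part of the gradients. The centering takes place only in the analysis, and the algorithm does not know $m$.

Now let $Q$ be $\rho$-curved, let $\nabla J$ be $\nu$-Hölder, and let the noise in coordinate $i$ have variance at most $\sigma_i^2$. For the decaying schedule, Theorem A.5 gives
$$\mathbb E\big[J(x^*)-J(\bar x_T)\big]\le O\big(T^{-(1+\nu)/2}+\|\sigma\|_1T^{-1/2}\big).\tag{8}$$
The parameters $\alpha$, $\delta$ and $\mu$ need no tuning to the smoothness or the noise. No lower bound on the nonzero entries of $\nabla J(x^*)$ is required.

For $\nu=1$ and exact gradients, the same theorem gives $\sum_{t\ge1}\Delta_t<\infty$. In particular, the loss of the last iterate converges to the maximum.

## 4. Worst-case comparisons

In this section $Q$ has nonempty interior, $\gamma=1$, and the gradients are exact.

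Let $\mathcal E_T$ be the supremum of $J(x^*)-J(\bar x_T)$ over all starting points in $Q$ and all losses satisfying Assumptions 1 and 2 of the Appendix with given $G,L>0$ and $\nu\in(0,1]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $T$, with constants that may depend on $Q,G,L,\nu,\alpha,\mu,\delta$.

### 4.1. Comparison between constraint sets and schedules

Table 1 summarizes Theorem A.8.

| Constraint set | Schedule | Order of $\mathcal E_T$ |
|---|---|---|
| $l_p$ ball, $1<p\le\infty$ | decaying | $T^{-(1+\nu)/2}$ |
| $l_p$ ball, $1<p\le\infty$, with $\nu>1/2$ | constant | $T^{-3/4}$ |
| Polytope that is not a box | either | $T^{-1/2}$ |
| Planar $l_p$ ball rotated by $45^\circ$, $4<p<\infty$ | decaying | $T^{-\min\{1+\nu,\;p/(p-2)\}/2}$ |
| Any convex body | decaying | $T^{-(1+\nu)/2}+\Omega_T/T$, up to a factor $\log T$ |

*Table 1. Worst-case rates of AdaMI-FGM.*

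Among polytopes, the method adapts to smoothness exactly on boxes. On the attack sets with $p>1$, the decaying schedule is polynomially faster than the constant one as soon as $\nu>1/2$.

### 4.2. Discussion

The lower bounds concern iteration (2). Modified methods avoid the dependence on $\omega$, and accelerated methods are faster still [12, 13]. Like [1], we assume a concave loss, which neural networks need not have. Our results bound the optimization error and make no claim about transferability.

## 5. Conclusion and future work

On coordinate-wise curved sets, the error of AdaMI-FGM is governed by the fluctuation of the gradients around $\nabla J(x^*)$. On general convex bodies, the modulus $\omega$ determines the additional cost up to a logarithm. We leave open the removal of that logarithm and the rate of the last iterate for smooth losses.

## A. Appendix

### A.1. Convergence Analysis of AdaMI-FGM with Centered Gradients

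The centered bound uses only the first of the following assumptions.

**Assumption 1.** *$J$ is differentiable near $Q$ and concave on $Q$, and $\|\nabla J\|_1\le G$ on $Q$. Each $g_t$ is integrable, and $\mathbb E[g_t\mid g_1,\dots,g_{t-1}]=\nabla J(x_t)$.*

**Assumption 2.** *$J$ is concave and differentiable on $\mathbb R^d$, and $\|\nabla J(x)-\nabla J(y)\|\le L\|x-y\|^\nu$ for all $x,y$, where $0<\nu\le1$.*

Set
$$\kappa=\frac{\mu}{1-\mu},\qquad \eta=\frac{\alpha}{1-\mu},\qquad \Lambda=\frac{1}{1-\mu}\Big(\frac{D^2}{\alpha}+\frac{\alpha}{\gamma}\Big),\qquad z_t=x_t+\kappa(x_t-x_{t-1}).$$
Then $z_1=x_1$ and $x_t=\mu x_{t-1}+(1-\mu)z_t$.

The sequence $z_t$ is from [20], and the argument of the next lemma is from [1, 8]. We state it as an inequality because $z_t$ need not lie in $Q$.

**Lemma A.1.** *For every $u\in Q$,*
$$\alpha_t\langle g_t,u-z_{t+1}\rangle\le\frac{1-\mu}{2}\Big(\|z_t-u\|^2_{\hat V_t}-\|z_{t+1}-u\|^2_{\hat V_t}-\|z_{t+1}-z_t\|^2_{\hat V_t}\Big).$$

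*Proof.* We have $x_{t+1}-x_t-\mu(x_t-x_{t-1})=(1-\mu)(z_{t+1}-z_t)$. The optimality condition of the projection is therefore
$$\big\langle(1-\mu)\hat V_t(z_{t+1}-z_t)-\alpha_tg_t,\ u-x_{t+1}\big\rangle\ge0.$$
Adding $\kappa$ times the case $u=x_t$ replaces $u-x_{t+1}$ by $u-z_{t+1}$. The claim follows by expanding $\|(z_{t+1}-z_t)+(u-z_{t+1})\|^2_{\hat V_t}$. ∎

For a real sequence $u=(u_t)$, let $v_t(u)$ be the result of the first recursion in (2) with $u_t$ in place of $g_{t,i}$. Define $N_t(u)=\sqrt{t\,v_t(u)}$. This is a weighted Euclidean seminorm, and $N_t(u)=\|u_{1:t}\|$ when $\gamma=1$. The increment
$$q_t(u):=N_t(u)^2-N_{t-1}(u)^2=(1-\gamma)v_{t-1}(u)+\gamma u_t^2$$
is a positive semidefinite quadratic form. Since $0\le v_t(\mathbf 1)\le1$, we have
$$q_t(u)\ge\gamma u_t^2,\qquad q_t(\mathbf 1)\le1,\qquad N_t(\mathbf 1)\ge\sqrt{\gamma t}.\tag{9}$$

The weights satisfy $0<w_1\le\dots\le w_T\le1$. Summation by parts therefore gives, for every real sequence $u$,
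$$\Big|\sum_{t=j}^Tw_t(u_{t+1}-u_t)\Big|\le\max_{j\le t\le T}|u_{T+1}-u_t|.\tag{10}$$

The next lemma is the main step. Each coordinate is centered only after its accumulator has exceeded the total fluctuation in that coordinate.

**Lemma A.2.** *Run (2) with arbitrary vectors $g_t$. Let $y\in Q$, $m\in\mathbb R^d$ and $S_i=N_T(g_{1:T,i}-m_i\mathbf 1)$. Then*
$$\sum_{t=1}^Tw_t\langle g_t,y-z_t\rangle\le\frac{3\Lambda}{2}\sum_{i=1}^d(S_i+\delta)+\frac{2D\|m\|_1}{1-\mu}+\frac\lambda2\sum_{t=1}^T\frac{\|x_t-y\|^2_{|m|}}{\sqrt t}.$$

*Proof.* Take $u=y$ in Lemma A.1, multiply by $\sqrt t/\alpha$, add $w_t\langle g_t,z_{t+1}-z_t\rangle$ to both sides, and sum over $t$. The right side is a sum over coordinates. Fix a coordinate, drop its index, and write
$$a_t=N_t(g),\qquad \xi_t=g_t-m,\qquad \zeta_t=z_t-y,\qquad R=\frac D{1-\mu}.$$
Then $|\zeta_t|\le R$, and the diagonal entry of $\sqrt t\,\hat V_t$ is $\delta+a_t$. The contribution of this coordinate is at most $\mathrm I+\mathrm{II}$, where
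$$\mathrm I=\frac1{2\eta}\Big(\delta\zeta_1^2+\sum_{t=1}^T(a_t-a_{t-1})\zeta_t^2\Big),$$
$$\mathrm{II}=\sum_{t=1}^T\Big(w_tg_t(\zeta_{t+1}-\zeta_t)-\frac{\delta+a_t}{2\eta}(\zeta_{t+1}-\zeta_t)^2\Big).$$

Let $\tau$ be the first $t\le T$ with $a_t>S$, and let $\tau=T+1$ if there is none. Since $a_t$ is nondecreasing and $\sum_tq_t(\xi)=S^2$,
$$\sum_{t<\tau}(a_t-a_{t-1})\le S,\qquad \sum_{t\ge\tau}\frac{q_t(\xi)}{a_t}\le S.\tag{11}$$
For $t\ge\tau$, the triangle inequality and (9) give $|m|\sqrt{\gamma t}\le a_t+N_t(\xi)\le2a_t$. Hence, for these $t$,
$$a_t-a_{t-1}\le\frac{q_t(g)}{a_t}\le\frac{2q_t(\xi)+2m^2}{a_t}\le\frac{2q_t(\xi)}{a_t}+\frac{4|m|}{\sqrt{\gamma t}}.$$
Together with (11), this yields
$$\mathrm I\le\frac{R^2}{2\eta}(\delta+3S)+\frac{2|m|}{\eta\sqrt\gamma}\sum_{t=1}^T\frac{\zeta_t^2}{\sqrt t}.\tag{12}$$
We have $\zeta_1=x_1-y$, and $(1-\mu)^2\zeta_t^2\le2(x_t-y)^2+2(x_{t-1}-y)^2$ for $t\ge2$. Therefore
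$$\sum_{t=1}^T\frac{\zeta_t^2}{\sqrt t}\le\frac4{(1-\mu)^2}\sum_{t=1}^T\frac{(x_t-y)^2}{\sqrt t}.\tag{13}$$

We turn to $\mathrm{II}$. For $t<\tau$, Young's inequality and (9) bound its $t$-th term by
$$\frac{\eta g_t^2}{2(\delta+a_t)}\le\frac{\eta(a_t^2-a_{t-1}^2)}{2\gamma(\delta+a_t)}\le\frac\eta\gamma(a_t-a_{t-1}).$$
For $t\ge\tau$, write $g_t=m+\xi_t$ and apply Young's inequality to the part containing $\xi_t$ only. The $t$-th term is then at most
$$w_tm(\zeta_{t+1}-\zeta_t)+\frac{\eta\,q_t(\xi)}{2\gamma a_t}.$$
By (10) and (11),
$$\mathrm{II}\le\frac{3\eta}{2\gamma}S+2R|m|.\tag{14}$$
Since $R^2/\eta+\eta/\gamma=\Lambda$, combining (12)–(14) and summing over the coordinates proves the lemma. ∎

**Theorem A.3.** *Let Assumption 1 hold, and run (2) with either schedule. For $m=\nabla J(x^*)$, and also for $m=0$,*
$$\mathbb E\sum_{t=1}^Tw_t\Delta_t\le3\Lambda\sum_{i=1}^d\Big(\mathbb E\,N_T(g_{1:T,i}-m_i\mathbf 1)+\delta\Big)+\frac{6GD}{1-\mu}+\|m\|_1\Omega_T.\tag{15}$$
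*Moreover, $\mathbb E[J(x^*)-J(\bar x_T)]$ is at most $3/(2T)$ times the right side.*

*Proof.* Apply Lemma A.2 with $y=x^*$ and take expectations. The point $z_t$ is bounded and determined by $g_1,\dots,g_{t-1}$, so on the left we may replace $g_t$ by $\nabla J(x_t)$. Concavity gives
$$\langle\nabla J(x_t),x^*-z_t\rangle\ge\Delta_t+\kappa(\Delta_t-\Delta_{t-1}).$$
Since $0\le\Delta_t\le GD$, inequality (10) shows that the left side is at least $\mathbb E\sum_tw_t\Delta_t-\kappa GD$.

Both choices of $m$ lie in $\mathcal N(x^*)$ and satisfy $\langle m,x^*-x_t\rangle\le\Delta_t$. By (3) and homogeneity in $m$, for every $s\ge0$,
$$s\|x_t-x^*\|^2_{|m|}\le\Delta_t+\|m\|_1\,\omega(s).$$
Taking $s=\lambda/(w_t\sqrt t)$ bounds the last term of Lemma A.2 by $\frac12\sum_tw_t\Delta_t+\frac12\|m\|_1\Omega_T$. Rearranging and using $\|m\|_1\le G$ proves (15).

The last assertion follows from Jensen's inequality and $\sum_tw_t\ge2T/3$. ∎

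To apply the theorem to attacks, we verify (4).

**Lemma A.4.** *A box of $l_\infty$-diameter $D$ is $D$-curved. For $1<p\le\infty$, an $l_p$ ball of radius $\epsilon$ is $\rho$-curved with $\rho=2\epsilon/\min\{1,p-1\}$. So is its intersection with any box that contains its center.*

*Proof.* For a box, $n\in\mathcal N(y)$ implies $n_i(y_i-x_i)\ge0$ for each $i$. Thus
$$\|x-y\|^2_{|n|}\le\|x-y\|_\infty\sum_i|n_i||x_i-y_i|=\|x-y\|_\infty\langle n,y-x\rangle.\tag{16}$$
This proves the first claim and the case $p=\infty$.

Let $1<p<\infty$. By translation and scaling, consider the unit ball. A nonzero normal occurs only when $\|y\|_p=1$, and it is then a positive multiple of $n=(\phi'(y_i))_i$, where $\phi(u)=|u|^p/p$. We claim that for $u,v\in[-1,1]$,
$$\phi(u)-\phi(v)-\phi'(v)(u-v)\ge\tfrac12\min\{1,p-1\}\,|v|^{p-1}(u-v)^2.\tag{17}$$
For $p\le2$, this holds because $\phi$ is $(p-1)$-strongly convex on $[-1,1]$. For $p>2$, convexity of $s\mapsto s^{p/2}$ gives $\phi(u)\ge\phi(v)+\frac12|v|^{p-2}(u^2-v^2)$. The left side of (17) is then at least $\frac12|v|^{p-2}(u-v)^2$, which suffices.

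Sum (17) with $(u,v)=(x_i,y_i)$. Since $\sum_i\phi(x_i)\le\sum_i\phi(y_i)$, we obtain (4).

Finally, the box meets the interior of the ball. Every normal $n$ of the intersection is therefore a sum $n'+n''$ of normals of the ball and the box at the same point [21, Corollary 23.8.1]. Use $|n_i|\le|n_i'|+|n_i''|$, and add (4) for $n'$ to (16) for $n''$, noting that $\|x-y\|_\infty\le2\epsilon\le\rho$. ∎

**Theorem A.5.** *Let Assumptions 1 and 2 hold, and let $\gamma=1$.*

*(a) Use the decaying schedule, and suppose $\mathbb E(g_{t,i}-\nabla_iJ(x_t))^2\le\sigma_i^2$ for all $t$ and $i$. Then both $\mathbb E[J(x^*)-J(\bar x_T)]$ and $\frac1T\sum_t\mathbb E\Delta_t$ are at most*
$$2L\Big(6\Lambda\sqrt{\frac dT}\Big)^{1+\nu}+\frac{6\Lambda\|\sigma\|_1}{\sqrt T}+\frac2T\Big(3\Lambda d\delta+\frac{6GD}{1-\mu}+G\,\Omega_T\Big).\tag{18}$$
*If $Q$ is $\rho$-curved, then $\Omega_T\le2\lambda^2\rho D^2$.*

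*(b) Use the constant schedule and exact gradients, and let $Q$ be $\rho$-curved. Then*
$$J(x^*)-J(\bar x_T)\lesssim\begin{cases}T^{-(1+\nu)/2},&\nu<1/2,\\ T^{-3/4}(\log T)^{1/4},&\nu=1/2,\\ T^{-3/4},&\nu>1/2.\end{cases}$$

*Proof.* Let $m=\nabla J(x^*)$ and $\psi(x)=J(x^*)+\langle m,x-x^*\rangle-J(x)$. Then $\psi\ge0$ on $\mathbb R^d$, and $\psi(x_t)\le\Delta_t$. Moving a distance $r$ from $x$ in the direction $-\nabla\psi(x)$ gives
$$0\le\psi(x)-r\|\nabla\psi(x)\|+\frac{L\,r^{1+\nu}}{1+\nu}.$$
Choose $r=(\|\nabla\psi(x)\|/L)^{1/\nu}$ and use $(1+1/\nu)^\nu\le2$. With $\theta=2\nu/(1+\nu)\le1$, we get
$$\|\nabla J(x_t)-m\|^2\le(2L)^{2/(1+\nu)}\Delta_t^{\theta}.\tag{19}$$

(a) Put $\bar\Delta=\frac1T\sum_t\mathbb E\Delta_t$. The triangle, Cauchy–Schwarz and Jensen inequalities, together with (19), give
$$\sum_i\mathbb E\|g_{1:T,i}-m_i\mathbf 1\|\le\sqrt{dT}\,(2L)^{1/(1+\nu)}\bar\Delta^{\nu/(1+\nu)}+\|\sigma\|_1\sqrt T.$$
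Thus (15) implies $\bar\Delta\le X\bar\Delta^{\nu/(1+\nu)}+Y$. Here $X=3\Lambda\sqrt{d/T}\,(2L)^{1/(1+\nu)}$, and $2Y$ is the sum of the last two terms of (18). It follows that $\bar\Delta\le2Y$ or $\bar\Delta\le(2X)^{1+\nu}$, which proves (18). The bound on $\Omega_T$ is (6).

(b) Put $U=\sum_tw_t\Delta_t$. Use $\|g_t-m\|\le2G$ for $t\le\sqrt T$, and (19) for the remaining $t$. Then (15) and (6) give
$$U\lesssim T^{1/4}+\Big(\sum_{\sqrt T<t\le T}\Delta_t^\theta\Big)^{1/2}.$$
If $\nu=1$, the sum is at most $T^{1/4}U$, so $U\lesssim T^{1/4}$.

If $\nu<1$, Hölder's inequality bounds the sum by $U^\theta\Sigma^{1-\theta}$, where
$$\Sigma=\sum_{\sqrt T<t\le T}(T/t)^{\nu/(1-\nu)}.$$
Hence $U\lesssim T^{1/4}+\Sigma^{(1-\nu)/2}$. In the three cases, $\Sigma$ is $O(T)$, $O(T\log T)$ and $O(T^{1/(2-2\nu)})$, respectively. Dividing by $\sum_tw_t\ge2T/3$ completes the proof. ∎

### A.2. Lower Bounds for AdaMI-FGM

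We work in the setting of Section 4. The first lemma shows that the modulus $\omega$ is unavoidable, already for linear losses. Put
$$c_*=\min\Big\{\frac1{2D},\ \frac{(1-\mu)^2}{48\alpha}\Big\}.$$

**Lemma A.6.** *Let $1\le M\le T$ and $s=c_*/\sqrt M$. For either schedule, there are a linear loss with $\|\nabla J\|_1\le G$ and a starting point such that $\Delta_t\ge G\omega(s)/3$ for all $t\le M$.*

*Proof.* We may assume $\omega(s)>0$. Take $x,y,n$ attaining (3), rescale $n$ so that $\|n\|_1=2G/3$, and put $r=\|x-y\|_{|n|}$. Then
$$\langle n,y-x\rangle\le sr^2,\qquad sr^2\ge\tfrac23G\,\omega(s).\tag{20}$$
Define $b_i=n_i+s|n_i|(y_i-x_i)$, and take $J=\langle b,\cdot\rangle$ and $x_1=x$. Since $sD\le\frac12$, we have $\frac12|n_i|\le|b_i|\le\frac32|n_i|$, so $\|b\|_1\le G$. The matrices $\hat V_t=\operatorname{diag}(|b_i|+\delta/\sqrt t)$ are nonincreasing in $t$.

Let $\varrho=\max_{t\le M+1}\|x_t-x\|_{|n|}$ and $F_t=\langle b,x_t-x\rangle$. Since $n\in\mathcal N(y)$, (20) gives, for $t\le M+1$,
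$$F_t\le\langle n,y-x\rangle+sr\varrho\le sr(r+\varrho).$$
Lemma A.1 with $u=x$ yields
$$\frac{1-\mu}2\Big(\|z_{t+1}-x\|^2_{\hat V_t}-\|z_t-x\|^2_{\hat V_t}\Big)\le\alpha_t\big(F_{t+1}+\kappa(F_{t+1}-F_t)\big).$$

Sum this over $t\le k$, where $k\le M$. As $z_1=x$ and $\hat V_t$ is nonincreasing, the left side is at least $\frac{1-\mu}4\|z_{k+1}-x\|^2_{|n|}$. As $F_1=0$ and $\alpha_t$ is nonincreasing, the right side is a combination of $F_2,\dots,F_{k+1}$ with nonnegative coefficients. These coefficients add up to
$$\sum_{t\le k}\alpha_t+\kappa\alpha_1\le\frac{2\alpha\sqrt M}{1-\mu}.$$
By the choice of $s$, we obtain $\|z_{k+1}-x\|^2_{|n|}\le r(r+\varrho)/6$.

Each $x_t$ is a convex combination of $z_1,\dots,z_t$. Hence $6\varrho^2\le r(r+\varrho)$, which implies $\varrho\le r/2$. Finally, for $t\le M$,
$$\Delta_t\ge\langle b,y-x_t\rangle\ge s\langle y-x,\,y-x_t\rangle_{|n|}\ge s(r^2-r\varrho)\ge\frac{sr^2}2.$$
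The lemma now follows from (20). ∎

**Lemma A.7.** *On every convex body, $\mathcal E_T\gtrsim T^{-(1+\nu)/2}$ for the decaying schedule, and $\mathcal E_T\gtrsim T^{-3/4}$ for the constant schedule.*

*Proof.* Translate $Q$ so that it contains the segment $[-4l,4l]$ of the first axis for some $l>0$. Start at $0$, and let $J$ be a function $\phi$ of the first coordinate. The other coordinates stay at zero, so we use scalar notation. Without projection, (2) becomes
$$z_{t+1}=z_t+\frac{\eta w_tg_t}{\delta+\|g_{1:t}\|},\qquad x_{t+1}=\mu x_t+(1-\mu)z_{t+1},\qquad x_1=z_1=0.\tag{21}$$
As long as this trajectory stays in the segment, it is also the trajectory of (2).

*Decaying schedule.* For $\nu=1$, take $\phi(u)=Gu$. The first iterate alone contributes at least $4lG/T$ to the error.

For $\nu<1$, we construct one trajectory that is shared by two different losses. Set
$$\varpi=\frac{(1-\mu)\alpha}{8\sqrt T},\qquad h=\frac{L\varpi^\nu}8.$$
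As $T\to\infty$, we have $h\to0$ and $h\sqrt T\to\infty$. Take $T$ so large that
$$h\le\min\{G,\ \delta,\ l\delta/\eta\},\qquad \varpi\le l,\qquad h\sqrt T\ge\delta,\qquad \mu(1+h/\delta)^2\le\frac{1+\mu}2.$$
For $h_1\in[0,h]$ and $t\ge1$, define
$$\pi_t=\frac{\eta h}{\delta+\sqrt{h_1^2+(t-1)h^2}},\qquad r_t=\sum_{j\ge0}(-1)^j\pi_{t+j}.$$
The sequence $\pi_t$ is convex, decreases to zero, and satisfies $\pi_t\le(1+h/\delta)\pi_{t+1}$. Thus $r_t+r_{t+1}=\pi_t$, and $r_t\ge r_{t+1}$ by convexity. It follows that
$$\pi_t/2\le r_t\le\pi_{t-1}/2\qquad(t\ge2).\tag{22}$$
The series converges uniformly in $h_1$, so $(h_1/h)\pi_1-r_2$ is continuous in $h_1$. It is negative at $h_1=0$ and positive at $h_1=h$. Fix a zero $h_1$. By (22), $h_1/h\ge\pi_2/(2\pi_1)\ge1/4$.

Feed (21) with $g_1=h_1$ and $g_t=(-1)^{t+1}h$ for $t\ge2$. Then $z_t=(-1)^tr_t$ for $t\ge2$. The numbers $y_t=(-1)^tx_t$ satisfy
$$y_1=0,\qquad y_t=(1-\mu)r_t-\mu y_{t-1}.$$
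For $t\ge3$, (22) gives $\mu r_{t-1}\le\mu(1+h/\delta)^2r_t\le\frac{1+\mu}2r_t$. By induction,
$$\tfrac12(1-\mu)^2r_t\le y_t\le(1-\mu)r_t\qquad(t\ge2).$$
For $2\le t\le T$ we have $\eta/(4\sqrt T)\le r_t\le\eta h/\delta$, and hence $\varpi\le y_t\le l$.

For $c\in\{0,3\varpi/4\}$, let $\phi_c'$ be the continuous function that equals

- $h$ on $(-\infty,-\varpi]$,
- $h_1$ on $[0,c]$,
- $-h$ on $[c+\varpi/4,\infty)$,

and is linear on the two remaining intervals. It is nonincreasing, and
$$|\phi_c'(u)-\phi_c'(u')|\le\min\{2h,\ 8h|u-u'|/\varpi\}\le L|u-u'|^\nu.$$
Both losses are therefore admissible, and both generate the trajectory above.

If $\bar x_T\ge\varpi/2$, the error for $c=0$ is at least $h\varpi/4$. Otherwise, the error for $c=3\varpi/4$ is at least $h_1\varpi/4$. In both cases, $\mathcal E_T\ge L\varpi^{1+\nu}/128$.

*Constant schedule.* Fix $c_0>0$ with $c_0l\le G/2$ and $c_0l^{1-\nu}\le L$. Put $c_1=c_0l\sqrt{l/\eta}$ and
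$$\phi'(u)=\varepsilon+c_0\min\{l,(2l-u)_+\},\qquad \varepsilon=\frac{c_1l}{2\eta}\,T^{-3/4}.$$
This loss is admissible for large $T$.

All gradients in (21) are positive. Hence $x_t\le z_t$, the sequence $x_t$ increases, and $g_t$ is nonincreasing. In particular, $\|g_{1:t}\|\ge\sqrt t\,g_t$. The increments of $z_t$, and therefore those of $x_t$, are at most $\eta/\sqrt T$.

Suppose the trajectory reaches $2l$ by time $T$. Before that, at least $l\sqrt T/\eta$ iterates lie in $[0,l]$, so $\|g_{1:t}\|\ge c_1T^{1/4}$ from then on. At the first time with $x_t\ge2l$, we have $z_t\le2l+(1+\kappa)\eta/\sqrt T$. Every later increment of $z_t$ is at most $\eta\varepsilon/(c_1T^{1/4})=l/(2T)$.

Thus, for large $T$, all iterates up to time $T$ lie in $[0,3l]$. The error is at least $\phi(4l)-\phi(3l)=\varepsilon l$. ∎

**Theorem A.8.** *Let $Q$ be a convex body.*

*(a) For the decaying schedule,*
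$$T^{-(1+\nu)/2}+\frac{\Omega_T}{T\log T}\ \lesssim\ \mathcal E_T\ \lesssim\ T^{-(1+\nu)/2}+\frac{\Omega_T}{T}.$$

*(b) If $Q$ is $\rho$-curved, then $\mathcal E_T\asymp T^{-(1+\nu)/2}$ for the decaying schedule. If also $\nu>1/2$, then $\mathcal E_T\asymp T^{-3/4}$ for the constant schedule.*

*(c) If $Q$ is a polytope other than a box, then $\mathcal E_T\asymp T^{-1/2}$ for either schedule.*

*(d) If $\omega(s)=\Theta(s^k)$ as $s\to0$, with $1\le k<2$, then $\mathcal E_T\asymp T^{-\min\{1+\nu,k\}/2}$ for the decaying schedule. For $4<p<\infty$, the set $\{u\in\mathbb R^2:|u_1+u_2|^p+|u_1-u_2|^p\le1\}$ has $k=p/(p-2)$.*

*Proof.* (a) The upper bound is Theorem A.5(a), and the first term of the lower bound is Lemma A.7.

For the second term, (5) shows that some $t\le T$ satisfies
$$t\,\omega(\lambda/\sqrt t)\ge\frac{\Omega_T}{1+\log T}.$$
Let $M=\lfloor c_*^2t/\lambda^2\rfloor$. Since $c_*<\lambda$, we have $M\le T$. If $M\ge1$, then $M\gtrsim t$ and $c_*/\sqrt M\ge\lambda/\sqrt t$. The loss in Lemma A.6 is linear, so
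$$\mathcal E_T\ge\frac MT\cdot\frac G3\,\omega(\lambda/\sqrt t)\gtrsim\frac{\Omega_T}{T\log T}.$$
If $M=0$, then $t<\lambda^2/c_*^2$, so $\Omega_T\lesssim\log T$. The first term then dominates the second.

(b) Combine Theorem A.5 with Lemma A.7.

(c) Some facet of $Q$ has a normal $n$ with two nonzero entries $n_i$ and $n_j$. This facet contains distinct points $x,y$ whose difference is parallel to $n_je_i-n_ie_j$. Then $\langle n,y-x\rangle=0$ and $\|x-y\|_{|n|}>0$, so $\omega(s)\ge cs$ for some $c>0$. Lemma A.6 with $M=T$ gives the lower bound. Theorem A.3 with $m=0$ gives the upper bound.

(d) Here $\Omega_T\lesssim T^{1-k/2}$. The rate follows from (a) and from Lemma A.6 with $M=T$.

For the example, let $\|\cdot\|_Q$ be the norm with unit ball $Q$. Clarkson's inequality gives
$$\Big\|\frac{x+y}2\Big\|_Q^p\le1-\Big\|\frac{x-y}2\Big\|_Q^p\qquad(x,y\in Q).$$
For $n\in\mathcal N(y)$, we also have $\langle n,\frac{x+y}2\rangle\le\langle n,y\rangle\|\frac{x+y}2\|_Q$. Hence there is $c>0$ such that $\langle n,y-x\rangle\ge c\|x-y\|^p$ for every triple in (3). This gives
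$$\omega(s)\le\max_{r\ge0}(sr^2-cr^p)=O(s^{p/(p-2)}).$$
Conversely, take $n=y=(\frac12,\frac12)$. For $r\in[0,1]$, let $x$ be the point whose coordinates have difference $r$ and sum $(1-r^p)^{1/p}$. Then $\omega(s)\ge sr^2/4-r^p/2$, and optimizing over $r$ gives the matching lower bound. ∎

### A.3. The Uniform Average with a Constant Learning Rate

The proof of [1, Theorem A.4] treats $\hat V_t$ as nondecreasing, which it need not be. A similar issue for Adam was identified in [22]. The following example shows why we weight the average for the constant schedule.

**Proposition A.9.** *Let $Q=[-1,1]$, $J(x)=-\frac45(1-x)_+^{5/4}$, $x_1=0$, $\mu=0$, $\gamma=1$ and $\alpha_t=1/\sqrt T$. Then $\|g_{1:T}\|/T=O(T^{-3/4})$, but the error of $\frac1T\sum_tx_t$ is at least a constant times $T^{-5/8}$.*

*Proof.* The iterates are nondecreasing, so $g_t=(1-x_t)^{1/4}$ is nonincreasing and $g_t\le\sqrt{v_t}\le1$. An unclipped step therefore has length between $g_t/((1+\delta)\sqrt T)$ and $1/\sqrt T$. At most one step is clipped, and the gradient vanishes after it. The total distance traveled is at most $1$, so
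$$\sum_tg_t^2\le\sum_tg_t\le(1+\delta)\sqrt T+1.$$
On the other hand, at least $\sqrt T/2$ of the iterates lie in $[0,\frac12]$. Thus $1-\frac1T\sum_tx_t\ge1/(4\sqrt T)$, and the error is at least $\frac45(4\sqrt T)^{-5/4}$. ∎
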